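# Minimax Value of Unlabeled Data in Ordinal Regression with Known Class Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal regression predicts one of $K$ ordered labels by comparing a score with $K-1$ thresholds. Its semi-supervised formulation based on risk rewriting uses $n_{\mathrm L}$ labeled examples, $n_{\mathrm U}$ unlabeled examples, and the class priors. Existing analyses show that this information reduces the variance of a risk estimator, but not how many labels it can replace. We answer this question for linear models in dimension $d\ge4$ by determining the minimax zero-one error up to universal constants, with no assumption on the input distribution. When the model is exact and $d\le K\le n_{\mathrm L}$, the error is of order
$$\min\left\{\frac{K}{n_{\mathrm L}},\ \Big(\frac{K^2}{n_{\mathrm L}n_{\mathrm U}}\Big)^{1/3}+\frac{\min\{\sqrt{dK},\,d\log(n_{\mathrm L}K)\}}{n_{\mathrm L}}\right\}.$$
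Thus, unlabeled data reduce the required number of labels from linear to logarithmic in $K$. We also determine the rate for every level of model error. Finally, we show that the gain disappears without the class priors, and that there is no such gain for the mean absolute or mean squared error.

## 1 Introduction

In ordinal regression, an input is assigned a label from a finite ordered scale (Herbrich et al., 2000; Pedregosa et al., 2017). For example, consider predicting the percentile that a candidate will obtain in an examination. The scale has a hundred levels, and a supervised learner needs labeled examples near every boundary between them. On the other hand, the proportion of each level is known in advance, and unlabeled records are easy to collect.

Many semi-supervised methods rely on the geometry of the inputs, such as a cluster structure (Seah et al., 2012). Tsuchiya et al. (2019), building on Sakai et al. (2017), avoided such assumptions by combining labeled data, unlabeled data, and the class priors into an unbiased risk estimator. They explained the benefit of unlabeled data by variance reduction, and observed that this benefit saturates. Hirose et al. (2026) found the smallest variance attainable by linear risk rewriting. However, these results concern particular estimators. They do not tell us what the best learner can do with the same three kinds of information.

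General learning theory suggests that little is possible. Knowing the input distribution can help on particular distributions (Darnstädt et al., 2013; Golovnev et al., 2019), but it does not improve the classical distribution-free minimax rates (Ben-David et al., 2008; Göpfert et al., 2019; Dughmi and Pour, 2026). Supervised multiclass rates are also now well understood (Pabbaraju, 2026; Li et al., 2026). None of these results gives the class priors to the learner.

Our goal is to find the exact value of unlabeled data in the setting of Tsuchiya et al. (2019). The starting point is that the priors identify the thresholds as quantiles of the score. This idea is not new. It appears as a balancing constraint in Joachims (1999), in the implementation of a baseline in Tsuchiya et al. (2019), and in uncoupled regression (Xu et al., 2019). We propose to correct these quantiles with labeled data under a total-variation penalty, and we prove an error bound for general models. For linear models, we prove upper and lower bounds that match in all parameters, including the logarithmic factor. Lastly, we show that the answer depends on the evaluation metric.

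## 2 Preliminaries

This section defines the model and the minimax risk.

### 2.1 Threshold Models

Let $[K]=\{1,\dots,K\}$ with $K\ge2$. A decision function $f$ and thresholds $\theta\in[-\infty,\infty]^{K-1}$ define the prediction function
$$g_{f,\theta}(x)=1+\sum_{i=1}^{K-1}\mathbb 1[f(x)>\theta_i].$$
Sorting the thresholds does not change this function. For a linear model $f(x)=w^\top x$ on $\mathbb R^d$, we write $g_{w,\theta}$. Unless stated otherwise, the risk is the mean zero-one error $\mathcal R(g)=P(g(X)\ne Y)$.

### 2.2 Minimax Risk

A learner receives $n_{\mathrm L}\ge2$ labeled examples from $P$ and $n_{\mathrm U}\ge0$ unlabeled examples from its marginal, all independent. It also receives the class priors $\pi_y=P(Y=y)$. It may be randomized and may output any function $\hat g:\mathbb R^d\to[K]$.

For $\eta\in[0,1]$, let $\mathcal P_\eta$ be the set of distributions for which some $g^*=g_{w^*,\theta^*}$ has $\mathcal R(g^*)\le\eta$. Nothing else is assumed, so $\mathcal P_1$ contains every distribution. We study
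$$\mathcal M_\eta=\inf_{\hat g}\sup_{P\in\mathcal P_\eta}\mathbb E\,\mathcal R(\hat g).$$
The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants only. Logarithms are natural, $1/0=\infty$, and we adopt the usual measurability conventions.

## 3 Proposed Framework

We now describe the learner. It takes two disjoint parts $\mathcal X_1,\mathcal X_2$ of the labeled data, each of size $n=\lfloor n_{\mathrm L}/2\rfloor$. Candidates are built without $\mathcal X_2$, which is reserved for choosing among them.

**Penalized Empirical Risk.** A *list* $\mathcal C$ is a countable family of prediction functions with penalties $c(g)$ satisfying $\sum_g e^{-c(g)}\le1$. Its *value* is
$$V(\mathcal C)=\min_{g\in\mathcal C}\{\mathcal R(g)+c(g)/n\}.$$
With $\hat{\mathcal R}$ denoting the empirical error on $\mathcal X_2$, we select
$$\hat g\in\arg\min_{g\in\mathcal C}\{\hat{\mathcal R}(g)+c(g)/n\}.\tag{1}$$
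The following is a standard form of complexity regularization (Barron, 1991).

**Lemma 1.** *If $\mathcal C$ is independent of $\mathcal X_2$, then $\mathbb E\,\mathcal R(\hat g)\le2\,\mathbb E\,V(\mathcal C)$.*

Appendix A contains the proof.

**Corrected Quantile Thresholds.** Let $\Pi_i=\pi_1+\dots+\pi_i$, and let $\hat F_f$ be the empirical distribution function of $f$ on $m$ unlabeled points. For an integer $J\ge1$ and $z=(z_0,\dots,z_{J-1})\in\mathbb Z^J$ with $z_0=0$, put $L=\lceil K/J\rceil$ and
$$q_i=\Pi_i+\frac{J}{nK}\,z_{\lfloor i/L\rfloor}\quad(i\in[K-1]),\qquad c(J,z)=2J+\sum_{b=1}^{J-1}|z_b-z_{b-1}|.\tag{2}$$
Choose $\theta_i$ to minimize $|\hat F_f(\theta_i)-q_i|$, and denote the resulting prediction function by $g_{f,J,z}$. In words, the thresholds are divided into $J$ blocks, and each block receives one common correction.

For a class $\mathcal F$ of decision functions, keep one representative of each weak ordering that $\mathcal F$ induces on the unlabeled points. The list $\mathcal C(\mathcal F)$ consists of all $g_{f,J,z}$ with $f$ a representative. The penalty is $c(J,z)$ plus the logarithm of the number of representatives. This is a list because $\sum_{u\in\mathbb Z}e^{-|u|}<e$.

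**Candidates for Linear Models.** Write $\mathcal X_1=\{(x_j,y_j)\}_{j=1}^n$. For $I\subset[n]$, consider the hard-margin ranking program (Herbrich et al., 2000)
$$\min_w\|w\|_2\quad\text{subject to}\quad w^\top(x_j-x_k)\ge1\ \text{ for all }j,k\in I\text{ with }y_j>y_k.\tag{3}$$
When it is feasible, let $w_I$ be its solution, and let
$$\theta_{I,i}=\max\{w_I^\top x_j:j\in I,\ y_j\le i\},\qquad \max\emptyset=-\infty.$$
For any output, let $r$ be the least number of deletions $n-|I|$ that produces it. We use three families.

1. $\mathcal C_{\mathrm{SV}}$ contains $g_{w_I,\theta_I}$ for each distinct pair $(w_I,\theta_I)$, with penalty $2r+2d+K+1$.
2. $\mathcal C_{\mathrm{RANK}}$ is the union of the lists $\mathcal C(\{f_w\})$ over the distinct vectors $w=w_I$, with penalties increased by $2r+2d+1$. Here $f_w(x,u)=w^\top x+u$, and each unlabeled point receives an independent $u$, uniform on $[0,1]$, to break ties. Predictions are made with $u=1/2$.
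3. $\mathcal C_{\mathrm{ALL}}$ is $\mathcal C(\mathcal F)$ for the class of all linear functions, built from $\min\{n_{\mathrm U},n^2K^2\}$ unlabeled points.

Lemma 10 in Appendix D shows that the first two families are lists. The proposed learner applies (1) to the union of the three, with $\log3$ added to every penalty. If $n_{\mathrm U}<n$, it uses only $\mathcal C_{\mathrm{SV}}$. It does not need to know $\eta$.

**Why the Product $n_{\mathrm L}n_{\mathrm U}$ Appears.** Neighboring empirical quantiles have nearly the same error. Learning $J$ corrections from labels costs about $J/n_{\mathrm L}$. Within a block, each quantile drifts by about $1/\sqrt{Jn_{\mathrm U}}$, which costs $K/\sqrt{Jn_{\mathrm U}}$ in total. Balancing these costs gives $(K^2/(n_{\mathrm L}n_{\mathrm U}))^{1/3}$. The next section makes this rigorous and shows that no learner does better.

## 4 Theoretical Analysis

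We first treat general decision functions, then give the minimax rate for linear models, and finally identify two settings in which unlabeled data do not help.

### 4.1 Error Bound with General Decision Functions

The following theorem holds on any input space and for any distribution.

**Theorem 2 (Corrected quantile thresholds).** *Build $\mathcal C(\mathcal F)$ from $m\ge n$ unlabeled points, and suppose that $\mathcal F$ induces at most $N$ weak orderings on any $2m$ points. Fix $g^\circ=g_{f^\circ,\theta^\circ}$ with $f^\circ\in\mathcal F$, and let $\Delta=\sum_y|P(g^\circ(X)=y)-\pi_y|$. Then*
$$\mathbb E\,V(\mathcal C(\mathcal F))\lesssim\mathcal R(g^\circ)+\frac{1+\log N}{n}+\sqrt{\frac{K\Delta}{n}}+\Big(\frac{K^2}{nm}\Big)^{1/3}.$$

Appendix C contains the proof. Note that $\Delta\le2\mathcal R(g^\circ)$, and that the usual cost $K/n$ of learning the thresholds is absent.

### 4.2 Minimax Rate with Linear Models

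Define
$$\varepsilon_{\mathrm U}=\Big(\frac{K^2}{n_{\mathrm L}n_{\mathrm U}}\Big)^{1/3},\qquad D=\min\big\{\sqrt{dK},\ d\log(n_{\mathrm L}K)\big\}.$$
Our main result is the following.

**Theorem 3 (Minimax rate).** *For all $d\ge4$, $K\ge2$, $n_{\mathrm L}\ge2$, $n_{\mathrm U}\ge0$, and $\eta\in[0,1]$,*
$$\mathcal M_\eta\asymp\min\left\{1,\ \eta+\frac d{n_{\mathrm L}}+\min\Big\{\frac K{n_{\mathrm L}},\ \varepsilon_{\mathrm U}+\frac D{n_{\mathrm L}}+\sqrt{\frac{K\eta}{n_{\mathrm L}}}\Big\}\right\}.\tag{4}$$
*The learner of Section 3 attains the upper bound for every $d\ge1$.*

The upper and lower bounds are proved in Appendices D and E, respectively. The term $D/n_{\mathrm L}$ arises because a few rare inputs, moving from one end of a block of classes to the other, shift every quantile in that block. Both expressions in the definition of $D$ are needed.

*Remark.* The lower bounds for $d/n_{\mathrm L}$ and $\varepsilon_{\mathrm U}$ use uniform priors. The latter even uses one-dimensional inputs whose densities lie between $3/4$ and $5/4$. The lower bounds involving $D$ and $\eta$ use unbalanced priors.

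### 4.3 Dependence on the Priors and the Evaluation Metric

Setting $n_{\mathrm U}=0$ in (4) shows that the priors alone do not improve the supervised rate. The same is true of unlabeled data alone.

**Theorem 4 (Unknown priors).** *Let $d\ge2$. If the learner is not given the priors, then for every $n_{\mathrm U}$ the minimax risk over $\mathcal P_\eta$ is of order $\min\{1,\eta+(d+K)/n_{\mathrm L}\}$.*

**Theorem 5 (Absolute and squared errors).** *Let $d\ge2$ and $p\in\{1,2\}$. For the loss $|g(x)-y|^p$ and every $n_{\mathrm U}$, the minimax risk over $\mathcal P_0$ is of order $K^p\min\{1,d/n_{\mathrm L}\}$. A supervised learner attains it, and the lower bound holds even with known uniform priors.*

Both theorems are proved in Appendices D and E.

## 5 Practical Implications

Theorem 3 determines how much unlabeled data is worth collecting in the worst case. Comparing its terms gives the following.

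**Corollary 6.** *Let $4\le d\le K\le n_{\mathrm L}$. Then*
$$\mathcal M_0\asymp\begin{cases}K/n_{\mathrm L}&(n_{\mathrm U}\le n_{\mathrm L}^2/K),\\ \big(K^2/(n_{\mathrm L}n_{\mathrm U})\big)^{1/3}&(n_{\mathrm L}^2/K\le n_{\mathrm U}\le K^2n_{\mathrm L}^2/D^3),\\ D/n_{\mathrm L}&(n_{\mathrm U}\ge K^2n_{\mathrm L}^2/D^3).\end{cases}$$

In the middle regime, doubling the unlabeled sample has the same effect on the rate as doubling the labeled sample. Beyond it, the gain saturates.

Theorem 3 also shows that a small error $\epsilon$ on $\mathcal P_0$ is achievable with
$$n_{\mathrm L}=O\Big(\frac d\epsilon\log\frac{dK}\epsilon\Big),\qquad n_{\mathrm U}=O\Big(\frac{K^2}{\epsilon^2}\Big).$$
When $K$ is large, most classes then need no labeled example at all. If either the priors or the unlabeled data are withheld, $\Omega((d+K)/\epsilon)$ labels are necessary.

The priors need not be exact. The proof of Theorem 2 applies to any probability vector $\pi$, so an $\ell_1$ error $\zeta$ in the supplied priors adds at most $O(\sqrt{K\zeta/n_{\mathrm L}})$ to the upper bound.

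## 6 Conclusions

We determined the minimax zero-one error of linear semi-supervised ordinal regression with known class priors. Unlabeled data can improve the dependence on the number of classes exponentially without any geometric assumption. The gain requires a small model error, a large unlabeled sample, and many classes.

Our results are information-theoretic: the learner enumerates orderings and subsets, and we report no experiments. In addition, (4) describes the total error up to constants, so it does not determine the excess risk when $\eta$ is the dominant term. Finding an efficient learner with the same rate is left for future work.

## Appendix A. Proof of Lemma 1

Condition on $\mathcal C$. Only finitely many penalties lie below any given level, so the minima exist. For each $g$,
$$\mathbb E\,e^{-n\hat{\mathcal R}(g)}=\big(1-(1-e^{-1})\mathcal R(g)\big)^n\le e^{-n\mathcal R(g)/2}.$$
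Hence $\mathbb E\sum_g\exp\big(n\mathcal R(g)/2-n\hat{\mathcal R}(g)-c(g)\big)\le1$. Keeping the term of $\hat g$ and applying Jensen's inequality gives
$$\tfrac12\mathbb E\,\mathcal R(\hat g)\le\mathbb E\big[\hat{\mathcal R}(\hat g)+c(\hat g)/n\big]\le V(\mathcal C).\qquad\square$$

## Appendix B. Technical Lemmas

The first lemma is a version of the relative deviation bound of Vapnik and Chervonenkis (1974).

**Lemma 7.** *Let $\mathcal A$ be a family of sets with at most $N'$ traces on any $2m$ points, and let $\hat P$ be the empirical measure of $m$ independent points from $P$. Then*
$$\mathbb E\sup_{A\in\mathcal A}\{P(A)-3\hat P(A)\}\le\frac{2\log N'}m.$$

*Proof.* Let $a_j$ and $a_j'$ be the indicators of $A$ on the sample and on an independent copy. By Jensen's inequality and symmetry, $m$ times the left-hand side is at most $\mathbb E\sup_AW_A$, where
$$W_A=\sum_j\big[2\sigma_j(a_j'-a_j)-(a_j'+a_j)\big]$$
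and the $\sigma_j$ are independent random signs. Since $(a_j'-a_j)^2\le a_j'+a_j$, we have $\mathbb E_\sigma e^{W_A/2}\le1$. There are at most $N'$ traces, so $\mathbb E_\sigma\sup_AW_A\le2\log N'$. $\square$

**Lemma 8 (Skew set-pair inequality; Frankl, 1982).** *Let $H_1,\dots,H_M$ and $H_1',\dots,H_M'$ be sets with $|H_j|\le a$ and $|H_j'|\le b$. If $H_j\cap H_j'=\emptyset$ for all $j$, and $H_j\cap H_k'\ne\emptyset$ for all $j<k$, then $M\le\binom{a+b}a$.*

The last lemma is a variant of the argument of Assouad (1983). For a finite family $\{P_\omega\}_{\omega\in\Omega}$, let $Q_\omega$ be the joint law of the labeled and unlabeled data. The *overlap* of $\omega$ and $\omega'$ is $\int\min\{dQ_\omega,dQ_{\omega'}\}$.

**Lemma 9.** *Suppose that the $P_\omega$ have the same priors, or that the learner is not given the priors. Let $A_1,\dots,A_J$ be disjoint sets of inputs, and let $\mathcal L\ge0$ be a loss. Suppose that for each $b$ there is a matching covering at least half of $\Omega$, in which every pair $\{\omega,\omega'\}$ has overlap at least $c_0$ and satisfies*
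$$\sum_{\nu\in\{\omega,\omega'\}}\mathbb E_\nu\big[\mathcal L(g(X),Y)\,\mathbb 1[X\in A_b]\big]\ge\beta\quad\text{for all }g.$$
*Then every learner has expected risk at least $c_0\beta J/4$ under some $P_\omega$.*

*Proof.* Integrate the displayed inequality, with $g=\hat g$, against $\min\{dQ_\omega,dQ_{\omega'}\}$. The two expected losses on $A_b$ then sum to at least $c_0\beta$. For each $b$ there are at least $|\Omega|/4$ pairs. Sum over the pairs and over $b$, and divide by $|\Omega|$. $\square$

## Appendix C. Analysis of Corrected Quantile Thresholds (Proof of Theorem 2)

Put $\varepsilon=(K^2/(nm))^{1/3}$. Since $V(\mathcal C(\mathcal F))\le1+(2+\log N)/n$, we may assume $\varepsilon\le1$. As $m\ge n$, this gives
$$(K/m)^{2/3}\le\varepsilon\le1.\tag{5}$$
Let $\hat P$ be the empirical measure of the unlabeled points, and set
$$J=\big\lceil n\varepsilon+\sqrt{nK\Delta}\,\big\rceil,\qquad L=\lceil K/J\rceil,\qquad\tau=J/(nK).$$

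**Choice of the corrections.** Let $\hat\Pi_i=\hat P(g^\circ\le i)$ and $s_i=\hat\Pi_i-\Pi_i$, with $s_0=0$ and $s_i=0$ for $i\ge K$. For $0\le b<J$, let $p_b$ and $\Delta_b$ be the sums of $P(g^\circ=y)$ and of $|P(g^\circ=y)-\pi_y|$, respectively, over the labels $y$ with $bL<y\le(b+1)L$.

For $bL\le i\le(b+1)L$, the increment $s_i-s_{bL}$ has variance at most $p_b/m$, and its mean is at most $\Delta_b$ in absolute value. Therefore,
$$\mathbb E|s_i-s_{bL}|\le v_b:=\sqrt{p_b/m}+\Delta_b,\qquad\sum_bv_b\le v:=\sqrt{J/m}+\Delta,$$
where the second bound is the Cauchy–Schwarz inequality.

Let $z_b$ be an integer nearest to $s_{bL}/\tau$, and define $q$ by (2). For $bL\le i<(b+1)L$, we have $|q_i-\hat\Pi_i|\le\tau/2+|s_i-s_{bL}|$. The last term vanishes at $i=bL$, and $L-1\le K/J$. Also, $|z_{b+1}-z_b|\le1+|s_{(b+1)L}-s_{bL}|/\tau$. It follows that
$$\mathbb E\sum_{i=1}^{K-1}|q_i-\hat\Pi_i|\le\frac J{2n}+\frac{Kv}J,\qquad\frac{\mathbb E\,c(J,z)}n\le\frac{3J}n+\frac{Kv}J.\tag{6}$$
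Since $K/\sqrt{n\varepsilon m}=\varepsilon$, our choice of $J$ gives
$$\frac Jn+\frac{Kv}J=\frac Jn+\frac K{\sqrt{Jm}}+\frac{K\Delta}J\le\frac1n+2\varepsilon+2\sqrt{\frac{K\Delta}n}.\tag{7}$$

**Error on the unlabeled data.** Let $f$ be the representative with the same weak ordering as $f^\circ$, and let $g=g_{f,J,z}$ have thresholds $\theta_i$. On the unlabeled points, the set $\{g^\circ\le i\}$ has the form $\{f\le t_i\}$. Thus $\hat F_f(t_i)=\hat\Pi_i$, and the choice of $\theta_i$ implies
$$|\hat F_f(\theta_i)-\hat F_f(t_i)|\le2|q_i-\hat\Pi_i|.$$
The sets $\{f\le\theta_i\}$ and $\{f\le t_i\}$ are nested. Every unlabeled point with $g\ne g^\circ$ lies in their symmetric difference for some $i$. Hence
$$\hat P(g\ne g^\circ)\le2\sum_i|q_i-\hat\Pi_i|.\tag{8}$$

**Error on the population.** Given a weak ordering of $2m$ points, a threshold labeling is determined by its class counts. The sets $\{g_{f,\theta}\ne g^\circ\}$ with $f\in\mathcal F$ therefore have at most $N\binom{2m+K}K$ traces. Lemma 7 gives
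$$\mathbb E\,P(g\ne g^\circ)\le3\,\mathbb E\,\hat P(g\ne g^\circ)+\frac{2\log N}m+\frac{2K}m\log\Big(e\Big(1+\frac{2m}K\Big)\Big).$$
By (5), the last term is $\lesssim(K/m)^{2/3}\le\varepsilon$. Finally,
$$V(\mathcal C(\mathcal F))\le\mathcal R(g^\circ)+P(g\ne g^\circ)+\frac{c(J,z)+\log N}n.$$
Taking expectations and using (6)–(8) completes the proof. $\square$

## Appendix D. Upper Bounds for Linear Models (Theorems 3, 4, and 5)

By the Karush–Kuhn–Tucker conditions, $w_I$ is a nonnegative combination of the normals of the active constraints in (3). By Carathéodory's theorem for cones, at most $d$ of them suffice. We fix such a set of constraints and call it the *support* of $I$. It involves at most $2d$ points. Since $w_I$ is the unique minimum-norm solution of these constraints,
$$w\text{ satisfies the support of }I\text{ and }\|w\|\le\|w_I\|\quad\Longrightarrow\quad w=w_I.\tag{9}$$
We prove three lemmas. The first is a counting bound in the spirit of Matoušek (1995).

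**Lemma 10.** *The feasible sets $I$ with $n-|I|\le r$ produce at most $2^{r+2d}$ distinct vectors $w_I$, and at most $2^{r+2d+K}$ distinct pairs $(w_I,\theta_I)$. Consequently, $\mathcal C_{\mathrm{SV}}$ and $\mathcal C_{\mathrm{RANK}}$ are lists.*

*Proof.* Choose sets $I_1,I_2,\dots$ that produce the distinct vectors, in order of nonincreasing norm. Let $H_j$ be the set of points in the support of $I_j$, and let $H_j'=[n]\setminus I_j$. If $j<k$ and $H_j\subset I_k$, then (9) gives $w_{I_k}=w_{I_j}$, a contradiction. Lemma 8 now gives the first bound.

For pairs, add to $H_j$ one point attaining each finite $\theta_{I_j,i}$. If $H_j\subset I_k$, then either $\|w_{I_k}\|>\|w_{I_j}\|$, or $w_{I_k}=w_{I_j}$ and $\theta_{I_k}\ge\theta_{I_j}$ coordinatewise. These alternatives define a partial order on the pairs. List the pairs in decreasing order of a linear extension and apply Lemma 8 again.

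The last claim follows from $\sum_{r\ge0}2^re^{-2r-1}<1$. $\square$

Fix $P\in\mathcal P_\eta$ and its function $g^*$. Call $(x,y)$ *clean* if $y=g^*(x)$. Any finite set of clean points is feasible for (3), since a large multiple of $w^*$ satisfies the constraints. Let $I^*$ index the clean points of $\mathcal X_1$, and write $\hat w=w_{I^*}$ and $\hat\theta=\theta_{I^*}$. Note that $\mathbb E[n-|I^*|]\le n\eta$.

Let $\mathcal E$ be the set of points $(x,y)$ that are not clean, or for which $\hat w$ violates the constraint between $(x,y)$ and some clean point of $\mathcal X_1$. Given $\mathcal X_1$, let $\iota$ be the probability that two independent new points lie outside $\mathcal E$ and satisfy $Y>Y'$ and $\hat w^\top(X-X')<1$.

The next lemma extends the leave-one-out argument for support vectors (Vapnik and Chervonenkis, 1974).

**Lemma 11.** *We have*
$$\mathbb E\,P(\mathcal E)\le\eta+\frac{2d}n,\qquad\mathbb E\,\iota\le\frac d{n^2},\qquad\mathbb E\,\mathcal R(g_{\hat w,\hat\theta})\le\eta+\frac{2d+K}n.$$
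*If $\eta=0$, then also $\mathbb E|g_{\hat w,\hat\theta}(X)-Y|\le(2d+1)K/n$.*

*Proof.* Draw $n+1$ points, and let $w$ solve (3) on the clean ones. Leave out each point in turn. If the omitted point is clean and is not involved in the support, then the remaining points produce the same $w$ by (9). Such a point lies outside the corresponding set $\mathcal E$. Exchangeability gives the first bound.

Consider such an omitted point $(x_j,y_j)$ and the thresholds computed from the other points. Its score exceeds every threshold with index $i<y_j$. It exceeds a threshold with index $i\ge y_j$ only if it is the unique point of highest score among the clean points with label at most $i$. For each $i$, at most one point has this property. Thus the absolute leave-one-out errors of the clean points outside the support sum to at most $K-1$. Each of the at most $2d$ support points has absolute error at most $K-1$. Exchangeability gives the third and fourth bounds.

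For the second bound, draw $n+2$ points, and let $w$ solve (3) on the clean ones. Call an ordered pair $(j,k)$ *bad* if it realizes the event defining $\iota$ when the other $n$ points serve as $\mathcal X_1$. For a bad pair, the vector $w'$ obtained from those $n$ points violates the constraint $(j,k)$ and satisfies every other constraint among the clean points. Moreover, $\|w'\|\le\|w\|$. If $(j,k)$ were outside the support, (9) would give $w'=w$, a contradiction. Hence at most $d$ of the $(n+2)(n+1)$ ordered pairs are bad. $\square$

**Lemma 12.** *Let $f(X)$ have no atoms, and let $\mathcal E$ be any set of labeled points. Suppose that, with probability at most $\iota$, two independent points lie outside $\mathcal E$ and satisfy $Y>Y'$ and $f(X)\le f(X')$. Then some $g^\circ=g_{f,\theta}$ satisfies*
$$\mathcal R(g^\circ)\le P(\mathcal E)+2\sqrt{K\iota},\qquad\sum_y|P(g^\circ=y)-\pi_y|\le2P(\mathcal E).$$

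*Proof.* Let $\mu$ be the restriction of $P$ to the complement of $\mathcal E$. Choose ordered thresholds with $\mu(f\le\theta_i)=\mu(Y\le i)$. Then $g^\circ$ and $Y$ have the same distribution under $\mu$, which gives the second claim.

For $y<K$, let $a_y=\mu(Y=y,\ f>\theta_y)$. The choice of $\theta_y$ gives
$$\mu(Y>y,\ f\le\theta_y)=\mu(Y\le y,\ f>\theta_y)\ge a_y.$$
A first point in $\{Y>y,\ f\le\theta_y\}$ and a second point in $\{Y=y,\ f>\theta_y\}$ form an inverted pair. These sets of pairs are disjoint for different $y$. Hence $\sum_ya_y^2\le\iota$, and
$$\mu(g^\circ>Y)=\sum_ya_y\le\sqrt{K\iota}.$$
Symmetrically, $\mu(g^\circ<Y)\le\sqrt{K\iota}$. $\square$

**Proof of the upper bounds.** We bound the value of each list.

*The list $\mathcal C_{\mathrm{SV}}$.* Lemma 11 and $\mathbb E[n-|I^*|]\le n\eta$ give
$$\mathbb E\,V(\mathcal C_{\mathrm{SV}})\lesssim\eta+\frac{d+K}n.\tag{10}$$
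With Lemma 1, this proves the upper bound of Theorem 4. It also proves that of Theorem 3 when $n_{\mathrm U}<n$, since then $\varepsilon_{\mathrm U}\ge\min\{1,K/n_{\mathrm L}\}$. The last part of Lemma 11 and the inequality $|g-y|^2\le K|g-y|$ prove the upper bound of Theorem 5. Assume from now on that $n_{\mathrm U}\ge n$.

*The list $\mathcal C_{\mathrm{RANK}}$.* Condition on $\mathcal X_1$, and append an independent uniform coordinate $U$ to the input. The score $f_{\hat w}(X,U)$ has no atoms. Almost surely, $f_{\hat w}(X,U)\le f_{\hat w}(X',U')$ implies $\hat w^\top(X-X')<1$. Thus Lemma 12 applies with the $\mathcal E$ and $\iota$ of Lemma 11. Apply Theorem 2 to the resulting $g^\circ$, with $\mathcal F=\{f_{\hat w}\}$ and $N=1$.

Every candidate is monotone in $u$. If it errs at $u=1/2$, it errs for at least half of all $u$, so fixing $u=1/2$ at most doubles its risk. Averaging over $\mathcal X_1$ with Jensen's inequality and Lemma 11 gives
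$$\mathbb E\,V(\mathcal C_{\mathrm{RANK}})\lesssim\eta+\frac dn+\frac{\sqrt{dK}}n+\sqrt{\frac{K\eta}n}+\varepsilon_{\mathrm U}.\tag{11}$$

*The list $\mathcal C_{\mathrm{ALL}}$.* Let $m=\min\{n_{\mathrm U},n^2K^2\}\ge n$. A weak ordering of $2m$ points is determined by the indicators $\mathbb 1[w^\top(x_j-x_k)>0]$. Homogeneous halfspaces have VC dimension $d$, so Sauer's lemma gives $N\le(4m^2+1)^d$. Theorem 2 with $g^\circ=g^*$ and $\Delta\le2\eta$ yields
$$\mathbb E\,V(\mathcal C_{\mathrm{ALL}})\lesssim\eta+\frac{d\log(n_{\mathrm L}K)}n+\sqrt{\frac{K\eta}n}+\varepsilon_{\mathrm U}.\tag{12}$$
Here we used that truncating the unlabeled sample adds at most $1/n$ to the cube-root term.

Lemma 1, the bounds (10)–(12), and $\mathcal R\le1$ give the upper bound in (4). $\square$

## Appendix E. Lower Bounds (Theorems 3, 4, and 5)

In this appendix, $n=n_{\mathrm L}$ and $m=n_{\mathrm U}$, and $e_j$ is the $j$-th coordinate vector. When $\Omega$ is a hypercube, the matching for $b$ in Lemma 9 flips the $b$-th coordinate.

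We repeatedly use the following fact. If two distributions have the same marginal and total variation distance at most $1/(2n)$, then their overlap is at least $1/2$ for every $m$.

### E.1 Elementary Bounds

**The term $\eta$.** Take a single input, with label $2$ with probability $\eta/2$ and label $1$ otherwise. This distribution lies in $\mathcal P_\eta$, and every predictor has risk at least $\eta/2$.

**The term $d/n$.** Let $J=\min\{d-1,n\}$, and let $\xi$ be uniform on $[-1,1]$. Set $X=\xi e_b$ with probability $1/(2n)$ for each $b\le J$, and $X=\xi e_d$ otherwise. For $\omega\in\{\pm1\}^J$, let
$$w=(\omega,1,\dots,1),\qquad Y=\lceil K(1+w^\top X)/2\rceil.$$
These distributions lie in $\mathcal P_0$ and have uniform priors.

Let $A_b$ be the $b$-th axis without the origin. Flipping $\omega_b$ almost surely changes $Y$ to $K+1-Y$ on $A_b$, and changes nothing elsewhere. The two labels differ by at least $K/4$ with conditional probability at least $1/4$. Thus Lemma 9 applies with $\beta\gtrsim K^p/n$, where $p=0,1,2$ for the zero-one, absolute, and squared losses. The resulting bound is of order $K^p\min\{1,d/n\}$, which completes the proof of Theorem 5.

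**Unknown priors.** Let $J=\min\{K-1,n\}$ and $\omega\in\{0,1\}^J$. Give the point $be_1$ mass $1/(2n)$ and label $b+\omega_b$. Put the remaining mass at the origin, with label $1$. The labels are nondecreasing along the first axis, so the distribution lies in $\mathcal P_0$. Lemma 9 with $A_b=\{be_1\}$ gives a bound of order $\min\{1,K/n\}$. Together with the two preceding bounds, this completes the proof of Theorem 4.

### E.2 The Cube-Root Term

We show that $\mathcal M_0\gtrsim\min\{1,K/n,\varepsilon_{\mathrm U}\}$. Replacing $m$ by $\max\{m,n\}$ does not change this minimum and can only help the learner, so assume $m\ge n$. Let
$$J=\Big\lfloor\tfrac12\min\big\{n,\ K,\ (n^2K^2/m)^{1/3}\big\}\Big\rfloor.$$
If $J=0$, the claim follows from Section E.1. Otherwise, put $L=\lfloor K/J\rfloor\ge2$ and $a=K/(2nL^2)$. Since $L\ge K/(2J)$,
$$aL\le\frac Jn\le\frac12,\qquad a\le\frac14,\qquad a\le\frac{2J^2}{nK}.$$

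**Construction.** We work on the first axis. Let $A_b=((b-1)L/K,\ bL/K)$ and $h_b(x)=a\operatorname{dist}(x,A_b^c)$. For $\omega\in\{0,1\}^J$, let $X\in[0,1]$ have distribution function $F_\omega$ and label $Y$, where
$$F_\omega(x)=x+\sum_b\omega_bh_b(x),\qquad Y=\lceil KF_\omega(X)\rceil.$$
The density lies in $[3/4,5/4]$, the priors are uniform, and $P_\omega\in\mathcal P_0$.

**Separation.** Flipping $\omega_b$ changes the label on the set
$$G_b=\bigcup_t\{x:x\le t<x+h_b(x)\},$$
where $t$ ranges over the multiples of $1/K$ in $A_b$. Each set in this union is an interval $(x_t,t]$ of length $h_b(x_t)\le aL/(2K)<1/K$, so the intervals are disjoint.

Since $|h_b(x_t)-h_b(t)|\le a\,h_b(x_t)$, the length lies between $\frac45h_b(t)$ and $\frac43h_b(t)$. Moreover,
$$\sum_th_b(t)=\frac aK\Big\lfloor\frac{L^2}4\Big\rfloor\in\Big[\frac1{10n},\frac1{8n}\Big].$$
Thus $2/(25n)\le|G_b|\le1/(6n)$, and we may take $\beta=3/(50n)$.

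**Overlap.** Let $\rho_{\mathrm U}$ and $\rho_{\mathrm L}$ be the Hellinger affinities $\int\sqrt{dP\,dP'}$ of one unlabeled and one labeled example under neighboring $\omega$. The marginal densities differ only on $A_b$, where they are $1$ and $1\pm a$, and $|A_b|\le1/J$. Therefore,
$$1-\rho_{\mathrm U}\le\frac{a^2}{2J}\le\frac{2J^3}{n^2K^2}\le\frac1{4m},\qquad\rho_{\mathrm L}\ge\rho_{\mathrm U}-\frac54|G_b|\ge1-\frac1{2n}.$$
The affinity of the full data is $\rho_{\mathrm L}^n\rho_{\mathrm U}^m\ge3/8$. By the Cauchy–Schwarz inequality, the overlap is at least half the square of the affinity. Lemma 9 gives $\mathcal M_0\gtrsim J/n$, as required.

### E.3 Blocks with a Mobile Atom

The remaining two bounds share a construction. Given an integer $1\le J\le\min\{n,K/8\}$, put
$$L=\Big\lfloor\frac K{4J}\Big\rfloor\ge\frac K{8J},\qquad\delta=\frac1{12nL},\qquad\Lambda=L+2,\qquad y_b=2+(b-1)(L+1).$$
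Block $b\in[J]$ has a state $\sigma_b\in\{0,1\}$ and consists of $L+1$ atoms, each of mass $\delta$:

- For $l\in[L]$, a *fixed* atom is located at $((b-1)\Lambda+l)e_1$ and has label $y_b+l-\sigma_b$.
- One *mobile* atom, whose location is specified below, has label $y_b+\sigma_bL$.

All other mass has label $1$ and, unless stated otherwise, is located at $-e_1$. The largest label used is $1+J(L+1)\le K$.

In either state, each of the labels $y_b,\dots,y_b+L$ has mass $\delta$. Hence the priors do not depend on the states. Let $A_b$ be the set of fixed atoms of block $b$. Changing $\sigma_b$ changes every label on $A_b$, so we may take $\beta=L\delta=1/(12n)$.

### E.4 The Term $\sqrt{K\eta/n}$

Let $J=\lfloor\min\{n,K/8,\sqrt{nK\eta}\}\rfloor$, and suppose that $J\ge1$. Place every mobile atom at $-e_1$, and let $\Omega=\{0,1\}^J$ be the set of states. The blocks have total mass $J(L+1)\delta<1$.

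With $w=e_1$ and suitable thresholds, only the mobile atoms are misclassified. Their mass is $J\delta\le8J^2/(12nK)\le\eta$, so all these distributions lie in $\mathcal P_\eta$. They have a common marginal, and neighbors have total variation distance at most $(L+1)\delta\le1/(6n)$. Lemma 9 gives
$$\mathcal M_\eta\gtrsim\min\big\{1,\ K/n,\ \sqrt{K\eta/n}\big\}.$$
If $J=0$, this bound follows from Section E.1.

### E.5 The Term $D/n$

We now move the mobile atoms by changing $w$, so that the model is exact. Let $S=\lfloor d/2\rfloor-1$. Since $d\ge4$, we have $S\ge d/5$. Define
$$B=\Big\lfloor\min\Big\{\frac nS,\ \sqrt{\frac K{8S}},\ \log_4\max\{n,K\}\Big\}\Big\rfloor.$$
We show that $\mathcal M_0\gtrsim\min\{1,D/n\}$. If $B=0$, then $\min\{n,D\}\lesssim d$, and Section E.1 suffices. Otherwise, use Section E.3 with $J=SB\gtrsim\min\{n,D\}$. The definition of $B$ gives
$$J\le\min\{n,K/8\},\qquad L\ge2B,\qquad2^BB\le4^B\le\max\{n,K\}\le8nL.\tag{13}$$

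**The marginal.** Take $\lceil2S/2^B\rceil$ numbered copies of each pattern in $\{0,1\}^B$, and index all the copies by $t\in[T]$. Then $2S\le T\le2S+2^B$. Let $\sigma(t)$ be the pattern of $t$. To each $t$ we attach a group of $B$ atoms of mass $\delta$, located at
$$\big((k-1)\Lambda+(L+1)\sigma_k(t),\ 1,\ t,\ \dots,\ t^{2S}\big)\in\mathbb R^{2S+2}\subset\mathbb R^d\qquad(k\in[B]).$$
By (13), the fixed atoms and the groups have total mass $(JL+TB)\delta\le11nL\delta<1$. The remaining mass is at $-e_1$. This marginal is common to the whole family.

**The labels.** Let $\Omega$ be the set of sequences $(t_1,\dots,t_S)$ of distinct elements of $[T]$. Block $b=(s-1)B+k$ has state $\sigma_k(t_s)$, and its mobile atom is the $k$-th atom of group $t_s$. The atoms of unused groups have label $1$.

To realize these labels, we use the polynomial from the classical proof that cyclic polytopes are neighborly (Gale, 1963). Let $p_0$ have degree less than $S$ and satisfy $p_0(t_s)=(s-1)B\Lambda$. For large $M$, the polynomial
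$$p(t)=p_0(t)-M\prod_{s=1}^S(t-t_s)^2$$
has degree $2S$, agrees with $p_0$ at every $t_s$, and is at most $-B\Lambda$ at every other $t\in[T]$.

Let $w$ consist of $1$ followed by the coefficients of $p$, padded with a zero if necessary. All atoms with label $1$ then have score at most $-1$. In block $b$, the $l$-th fixed atom has score $(b-1)\Lambda+l$, and the mobile atom has score $(b-1)\Lambda+(L+1)\sigma_b$. A larger label therefore always has a strictly larger score, and $P_\omega\in\mathcal P_0$.

**The matching.** Fix $b=(s-1)B+k$. The *twin* of $t$ is the group with the same copy number whose pattern differs from $\sigma(t)$ exactly in bit $k$. Whenever the twin of $t_s$ is unused, match $\omega$ with the sequence obtained by replacing $t_s$ with its twin. This is a matching, and it covers a fraction $1-(S-1)/(T-1)\ge1/2$ of $\Omega$.

Two matched labelings differ only on $A_b$ and on the two exchanged groups. By (13), these have mass $(L+2B)\delta\le1/(6n)$. Lemma 9 gives $\mathcal M_0\gtrsim J/n\gtrsim\min\{1,D/n\}$.

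### E.6 Completion of the Proof of Theorem 3

The right-hand side of (4) is at most
$$\eta+\min\Big\{1,\frac dn\Big\}+\min\Big\{1,\frac Kn,\varepsilon_{\mathrm U}\Big\}+\min\Big\{1,\frac Kn,\sqrt{\frac{K\eta}n}\Big\}+\min\Big\{1,\frac Dn\Big\}.$$
Since $\mathcal M_\eta\ge\mathcal M_0$, Sections E.1, E.2, E.4, and E.5 show that each of these five terms is $\lesssim\mathcal M_\eta$. $\square$
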